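# A Short Construction of Sample Extractors for Juntas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakraborty, García-Soriano and Matsliah showed that every permutation-closed class $\mathcal C_{[k]}$ of $k$-juntas can be tested, with $\mathrm{poly}(\epsilon/k)$ tolerance, using $O(k/\epsilon+k\log k+(1+\log|\mathcal C_{[k]}|)/\epsilon^2)$ queries. Their proof builds a sample extractor on top of Blais's junta testing theorem.

We give a short proof that assumes nothing about junta testing. We hash the variables into blocks and, in the analysis, keep only the heaviest variable of each block. A second-moment computation shows that little is lost, and random signs then give exactly uniform samples at one query each. The proof uses only the Fourier expansion and the inequalities of Markov, Cauchy–Schwarz and Chernoff. It also replaces $1/\epsilon^2$ by $1/\epsilon$, and raises the tolerance from $\Omega(\epsilon^6/k^{10})$ to $\Omega(\epsilon^3/k^4)$.

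**Keywords:** property testing, juntas, implicit learning, hashing

## 1 Introduction

Consider the task of deciding whether a function $f$ of $n$ Boolean variables is close to some function from a given list of $k$-variable functions, applied to $k$ unknown coordinates. The number of queries should not depend on $n$, so we cannot afford to locate these coordinates. The method of testing by implicit learning [DLM⁺07] avoids doing so. It produces labelled examples for the *core* of a junta near $f$, that is, for the underlying $k$-variable function, and compares them with the list.

Chakraborty, García-Soriano and Matsliah [CGM11b], extending [CGM11a], showed that after a preprocessing step each example costs one query. They run the junta tester of Blais [Bla09] on a random partition of the variables, and then query strings that are constant on each part. Our algorithm has the same outline. The proof is shorter for two reasons.

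The first concerns the step from $k$ parts to $k$ variables. In [CGM11b] this step is imported from [Bla09], where high degrees, influential variables and the remaining variables are treated separately. Blais, Weinstein and Yoshida [BWY15] gave a shorter argument, which rests on a theorem of Dinur, Safra and Friedgut about $t$-intersecting families. We name the $k$ variables outright: give each variable a weight, and take the heaviest one, the *leader*, from each part. The proof that this works (Lemma 4) has no cases and uses only the probability that two variables collide.

The second concerns the samples. The analysis in [CGM11b] relates the parts found by the tester to the $k$-junta closest to $f$. It then assigns a balanced string to the parts, estimates the resulting bias, and removes that bias by rejection sampling. We instead give each variable a random sign. The leaders do not depend on the signs, and they lie in different parts by definition. These two facts bound the noise, and there is no bias to remove.

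A different route, due to Bshouty [Bsh20] and simplified by Bshouty and Haddad [BH26], runs a literal test on each part and then applies self-correction. It already achieves a nearly linear or linear dependence on $1/\epsilon$, but assumes that the class is also closed under certain projections. Chen et al. [CPPS25] adapt it to all permutation-closed classes in the relative-error model, with $\widetilde O(k\log|\mathcal C_{[k]}|/\epsilon)$ queries. We need neither literal tests nor self-correction.

Several ingredients are borrowed. The search loop is from [Bla09], and the basic facts on influence go back to [FKR⁺04]. From [CGM11b] we take the final Occam step, the derivation of tolerance from the uniformity of hybrid strings, and the use of Markov's inequality to compare $f$ with a fixed junta on the samples. Our weights are the normalized influences, which occur in [Tal94] and were used for tolerant junta testing in [ITW21]. Hashing with random signs is familiar from [CCF02] and [Per04]. What appears to be new is Lemma 4 and its combination with random signs in Section 4.5. Everything we use from these papers is proved below.

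**Organization.** Section 2 fixes notation and Section 3 states the theorem. Section 4 contains the proof, except for a routine Chernoff bound that is left to the Appendix.

## 2 Notation

We write bits as $\pm1$, and assume $1\le k\le n$. The distance $\mathrm{dist}(f,g)$ is the fraction of inputs on which $f$ and $g$ differ. The distance to a set of functions is the minimum over its members.

For $g:\{\pm1\}^k\to\{\pm1\}$ and a tuple $I=(i_1,\dots,i_k)$ of distinct indices in $[n]$, let $g[I]$ be the function $x\mapsto g(x_{i_1},\dots,x_{i_k})$ on $\{\pm1\}^n$. Such a function is a *$k$-junta* with *core* $g$. If $\mathcal C_{[k]}$ is a class of functions that depend only on the first $k$ variables, we let $\mathcal G=\{g: g[(1,\dots,k)]\in\mathcal C_{[k]}\}$ be its set of cores. Then $|\mathcal G|=|\mathcal C_{[k]}|$, and the distance from $f$ to $\mathcal C_{[k]}$ up to isomorphism is
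$$\mathrm{distiso}(f,\mathcal C_{[k]})=\min_{g\in\mathcal G,\ I}\mathrm{dist}(f,g[I]).$$

Fix $f:\{\pm1\}^n\to\{\pm1\}$ and $A\subseteq[n]$. Draw $u$ uniformly, and obtain $v$ from $u$ by resampling the coordinates outside $A$. The influence of the complement of $A$ is
$$\rho(A)\triangleq\Pr[f(u)\ne f(v)].$$
Expanding $f(x)=\sum_S\hat f(S)\prod_{i\in S}x_i$ gives $1-2\rho(A)=\mathbb E[f(u)f(v)]=\sum_{S\subseteq A}\hat f(S)^2$. Since $\sum_S\hat f(S)^2=1$,
$$\rho(A)=\frac12\sum_{S\not\subseteq A}\hat f(S)^2.\tag{1}$$
In particular, $\rho(A)$ does not increase as $A$ grows.

Let $f_A$ be a Boolean function closest to $f$ among those that depend only on the coordinates in $A$, with ties broken by a fixed rule. Fixing the resampled bits turns $f(v)$ into such a function of $u$. Taking the best values for these bits, we get
$$\mathrm{dist}(f,f_A)\le\rho(A).\tag{2}$$

## 3 Results

Put $\theta(k,\delta)\triangleq\delta^3/(10^5k^4)$.

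**Theorem 1.** *Let $0<\epsilon\le1$, and let $\mathcal C_{[k]}$ be a nonempty class of functions of the first $k$ variables that is closed under permuting them. There is a randomized algorithm with oracle access to $f:\{\pm1\}^n\to\{\pm1\}$ that*

- *accepts with probability at least $7/10$ when $\mathrm{distiso}(f,\mathcal C_{[k]})\le\theta(k,\epsilon/2400)$;*
- *rejects with probability at least $7/10$ when $\mathrm{distiso}(f,\mathcal C_{[k]})\ge\epsilon$;*
- *always makes $O\!\left(\frac k\epsilon+k\log k+\frac{1+\log|\mathcal C_{[k]}|}{\epsilon}\right)$ queries.*

This contains Theorem 1 of [CGM11b]. That theorem has the smaller tolerance $(\epsilon/2400)^6/(10^{26}k^{10})$, and has $\epsilon^2$ in the last denominator. (For $\epsilon>1$ one can always accept.) The testers derived there for DNFs, decision trees, formulae and other classes therefore follow as well.

## 4 Proof of Theorem 1

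### 4.1 Overview

We hash the variables into *blocks*, and split each block into two *cells* by random signs. Using binary search, the algorithm looks for at most $k$ cells, in different blocks, whose union $J$ has small $\rho(J)$. It rejects if it finds too many cells, or two in one block. To produce a sample, it gives the two cells of each block opposite random values, queries $f$, and reports the answer together with the values of the chosen cells.

The set $L$ of leaders appears only in the analysis. We show that $\rho(J\cap L)$ is not much larger than $\rho(J)$, so $f$ is close to the junta $f_{J\cap L}$. The algorithm knows the values of this junta's variables in every sample. Finally, we show that $f$ and $f_{J\cap L}$ also agree on most sampled strings, by comparing both with $f_L$.

### 4.2 Main lemmas and proof of Theorem 1

**Definition 1** ([CGM11b]). An *$\eta$-noisy sampler* for $\varphi:\{\pm1\}^k\to\{\pm1\}$ is a procedure whose calls return independent copies of a pair $(x,a)$, where $x$ is uniform in $\{\pm1\}^k$ and $\Pr[a\ne\varphi(x)]\le\eta$.

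The first lemma is Occam's razor, and is proved in Appendix A.

**Lemma 1.** *Given $\epsilon$, $\mathcal G$ and an $\eta$-noisy sampler for $\varphi$, there is a test that draws $O((1+\log|\mathcal G|)/\epsilon)$ samples and, with probability at least $9/10$,*

- *accepts if $\mathrm{dist}(\varphi,\mathcal G)+\eta\le\epsilon/40$;*
- *rejects if $\mathrm{dist}(\varphi,\mathcal G)-\eta\ge\epsilon/2$.*

The second is the sample extractor.

**Lemma 2.** *Let $0<\delta\le1$. There is a preprocessor that makes $O(k/\delta+k\log k)$ queries to $f$, and then either rejects or returns a sampler that makes one query per call. For every $f$, both of the following hold with probability at least $4/5$:*

- *if $f$ is $\theta(k,\delta)$-close to a $k$-junta, then a sampler is returned;*
- *if a sampler is returned, then there are $\varphi$ and $I$ such that $\mathrm{dist}(f,\varphi[I])\le2\delta$ and the sampler is a $44\delta$-noisy sampler for $\varphi$.*

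The third says that close juntas have close cores.

**Lemma 3.** *If $\mathrm{dist}(\varphi[I],g[K])=\gamma$, then $\varphi$ is $3\gamma$-close to a function obtained by permuting the arguments of $g$.*

*Proof.* Reorder $K$, and the arguments of $g$ with it, so that each index common to $I$ and $K$ has the same position in both. Write a point of $\{\pm1\}^k$ as $(c,a)$, where $c$ occupies these common positions. For independent uniform $c,a,b,b'$, any two consecutive terms of
$$\varphi(c,a),\quad g(c,b),\quad\varphi(c,b'),\quad g(c,a)$$
differ with probability $\gamma$. So the first and last differ with probability at most $3\gamma$. □

*Proof (of Theorem 1).* Run the preprocessor with $\delta=\epsilon/2400$. Unless it rejects, apply Lemma 1 to its sampler, with $\eta=44\delta$. The query bound is immediate. With probability at least $7/10$ neither lemma's guarantee fails, and we check that the answer is then correct.

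Suppose that $\mathrm{dist}(f,g[K])\le\theta(k,\delta)\le\delta$ for some $g\in\mathcal G$ and some $K$. Then a sampler is returned, and $\mathrm{dist}(\varphi[I],g[K])\le3\delta$. As $\mathcal G$ is closed under permutations, Lemma 3 gives $\mathrm{dist}(\varphi,\mathcal G)\le9\delta$. Since $9\delta+44\delta\le\epsilon/40$, the test accepts.

Suppose that $\mathrm{distiso}(f,\mathcal C_{[k]})\ge\epsilon$ and the preprocessor did not reject. Every $g\in\mathcal G$ satisfies $\mathrm{dist}(\varphi,g)=\mathrm{dist}(\varphi[I],g[I])\ge\epsilon-2\delta$. Since $\epsilon-2\delta-44\delta\ge\epsilon/2$, the test rejects. □

It remains to prove Lemma 2.

### 4.3 Blocks and their leaders

Let $\ell=\lceil20k^3/\delta^2\rceil$, and let $h:[n]\to[\ell]$ be a uniformly random function. The sets $h^{-1}(j)$ are the *blocks*. Define the weights
$$w_i\triangleq\sum_{S\ni i}\frac{\hat f(S)^2}{|S|},\qquad w(A)\triangleq\sum_{i\in A}w_i=\sum_{S\neq\emptyset}\frac{|S\cap A|}{|S|}\hat f(S)^2,$$
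and note that $w([n])\le1$. The *leader* of a nonempty block is its element of largest weight, with ties broken by index. Let $L$ be the set of leaders. It depends only on $f$ and $h$.

**Lemma 4.** *With probability at least $19/20$ over $h$, every set $J\subseteq[n]$ that meets at most $k$ blocks satisfies*
$$\rho(J\cap L)\le\rho(J)+\delta.$$

*Proof.* Let $B$ be a block. Since its leader is heaviest, $w(B\setminus L)\le w(B\setminus\{i\})$ for every $i\in B$. Therefore
$$X\triangleq\sum_Bw(B\setminus L)^2\ \le\ \sum_B\sum_{i\in B}w_i\,w(B\setminus\{i\})\ =\sum_{i\ne j:\ h(i)=h(j)}w_iw_j.$$
Two distinct indices collide with probability $1/\ell$, so $\mathbb E[X]\le1/\ell$. By Markov's inequality, $X\le20/\ell\le\delta^2/k^3$ with probability at least $19/20$.

Assume this bound, and let $J$ meet at most $k$ blocks. By Cauchy–Schwarz, $w(J\setminus L)\le\sqrt{kX}\le\delta/k$. A set $S\subseteq J$ contains at most $k$ leaders, so if $S\not\subseteq L$ then $|S\setminus L|/|S|\ge1/(k+1)\ge1/(2k)$. By (1),
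$$\rho(J\cap L)-\rho(J)=\frac12\sum_{\substack{S\subseteq J\\S\not\subseteq L}}\hat f(S)^2\ \le\ k\sum_{\substack{S\subseteq J\\S\not\subseteq L}}\frac{|S\setminus L|}{|S|}\hat f(S)^2\ \le\ k\,w(J\setminus L)\ \le\ \delta.\qquad\square$$

### 4.4 The preprocessor and its tolerance

Choose $r\in\{\pm1\}^n$ uniformly and independently of $h$. The *cells* are the $2\ell$ sets $\{i:h(i)=j,\ r_i=s\}$, for $j\in[\ell]$ and $s=\pm1$, listed in a fixed order.

The *hybrids* of two strings $u,v$ are $u^0=u,u^1,\dots,u^{2\ell}=v$, where $u^t$ agrees with $v$ on the first $t$ cells and with $u$ elsewhere. If $f(u)\ne f(v)$, binary search finds a $t$ with $f(u^{t-1})\ne f(u^t)$ in at most $\lceil\log_2(2\ell)\rceil$ queries. We then say that it *finds* the $t$-th cell.

---

**Algorithm 1** (preprocessor)

1. Choose $h$ and $r$. Start with an empty list of cells. Throughout, $J$ denotes the union of the listed cells.
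2. Repeat $T=\lceil40k/\delta\rceil$ times:
   - Draw $u$ uniformly, and obtain $v$ by resampling the coordinates outside $J$.
   - If $f(u)\ne f(v)$, find a cell by binary search and append it to the list.
   - If the list has more than $k$ cells, or two cells of one block, **reject**.
3. Return $h$, $r$ and the list $J_1,\dots,J_d$.

---

The strings $u$ and $v$ differ somewhere on the cell that is found, so this cell is nonempty and new. The number of queries is at most $2T+(k+1)\lceil\log_2(2\ell)\rceil$. This is $O(k/\delta+k\log k)$, because $\log(1/\delta)\le1/\delta$.

**Lemma 5.**

1. *For every $f$, the probability that Algorithm 1 reaches step 3 with $\rho(J)>\delta$ is at most $1/20$.*
2. *If $f$ is $\theta(k,\delta)$-close to a $k$-junta, then Algorithm 1 rejects with probability at most $1/20$.*

*Proof.* For item 1, let $Z$ be the sum, over the executed rounds, of the value of $\rho(J)$ at the start of the round. Each term is the conditional probability that its round adds a cell. At most $k+1$ cells are ever added, so $\mathbb E[Z]\le k+1\le2k$. If step 3 is reached with $\rho(J)>\delta$, then by monotonicity all $T$ terms exceed $\delta$, and $Z>40k$. Now apply Markov's inequality.

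For item 2, let $g[K]$ be the nearby junta. Given $h$, $r$ and the earlier rounds, each hybrid of the current pair $u,v$ is uniformly distributed. So the probability that $f$ and $g[K]$ differ on some hybrid of some round, queried or not, is at most
$$T(2\ell+1)\,\theta(k,\delta)\le\frac{41k}{\delta}\cdot\frac{43k^3}{\delta^2}\cdot\frac{\delta^3}{10^5k^4}<\frac1{40}.$$
The probability that two indices of $K$ share a block is at most $k^2/(2\ell)\le1/40$.

Suppose that neither event occurs. For each cell found, $g[K]$ takes different values on two strings that differ only in that cell, so the cell contains an index of $K$. Hence at most $k$ cells are found, and they lie in different blocks. □

### 4.5 Proof of Lemma 2

The preprocessor is Algorithm 1, and its output defines the following sampler.

---

**Algorithm 2** (sampler)

1. Draw $z\in\{\pm1\}^\ell$ uniformly and set $y_i=r_i\,z_{h(i)}$ for all $i\in[n]$. Thus $y$ is constant on each cell.
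2. For $t\le d$, let $x_t$ be the value of $y$ on $J_t$. Let $x_{d+1},\dots,x_k$ be fresh uniform bits.
3. Query $f(y)$ and output $(x,f(y))$.

---

We use two properties of $y$, both immediate from its definition.

- **(a)** For fixed $h$ and $z$, and random $r$, the whole string $y$ is uniform.
- **(b)** For fixed $h$ and $r$, and random $z$, coordinates of $y$ taken from different blocks are independent uniform bits.

The function $f_L$ does not depend on $r$. So by (a), for each $h$, the mean over $r$ of $\Pr_z[f(y)\ne f_L(y)]$ is $\mathrm{dist}(f,f_L)$. By Markov's inequality, with probability at least $19/20$,
$$\Pr_z[f(y)\ne f_L(y)]\le20\,\mathrm{dist}(f,f_L).\tag{3}$$

Discard the outcomes of the preprocessor in which (3) or the conclusion of Lemma 4 fails, and those described in item 1 of Lemma 5. If $f$ is $\theta(k,\delta)$-close to a $k$-junta, also discard the rejecting outcomes. The discarded outcomes have total probability at most $4/20$, and the first assertion of Lemma 2 holds for all the others.

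For the second assertion, fix a remaining outcome in which a sampler is returned, and put $V=J\cap L$. By Lemma 4, $\rho(V)\le\rho(J)+\delta\le2\delta$. From $V\subseteq L$ and (2) we get
$$\mathrm{dist}(f,f_L)\le\mathrm{dist}(f,f_V)\le2\delta.$$
Both $f_L$ and $f_V$ depend only on the leaders, and by (b) the restriction of $y$ to the leaders is uniform. Together with (3), this gives
$$\Pr_z[f(y)\ne f_V(y)]\le\Pr_z[f(y)\ne f_L(y)]+\mathrm{dist}(f_L,f_V)\le40\delta+4\delta.\tag{4}$$

For each $t\le d$ choose $i_t\in J_t$, taking the leader if $J_t$ contains one. Extend these indices to a tuple $I$ of $k$ distinct indices. Since $V\subseteq\{i_1,\dots,i_d\}$, we can write $f_V=\varphi[I]$, where $\varphi$ ignores its last $k-d$ arguments. In particular, $\mathrm{dist}(f,\varphi[I])\le2\delta$.

For $t\le d$ we have $x_t=y_{i_t}$, so $\varphi(x)=f_V(y)$. The listed cells lie in different blocks, so $x$ is uniform by (b). Different calls use independent randomness. By (4), Algorithm 2 is a $44\delta$-noisy sampler for $\varphi$. □

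*Remark 1.* The extractor of [CGM11b, Lemma 2] is stated for the $k$-junta $f^*$ closest to $f$. That form follows by taking $\delta=\epsilon/6000$, for which $\theta(k,\delta)$ still exceeds the tolerance required there. Suppose that the conclusions of our Lemma 2 hold and a sampler is returned. Then $\mathrm{dist}(f,f^*)\le2\delta<\epsilon/2400$ and $\mathrm{dist}(\varphi[I],f^*)\le4\delta$. By Lemma 3, the sampler has noise at most $44\delta+12\delta<\epsilon/100$ for some permutation of the core of $f^*$.

## Appendix

### A Proof of Lemma 1

Draw $m=\lceil16\ln(10|\mathcal G|)/\epsilon\rceil$ samples. Accept if and only if some $g\in\mathcal G$ has $g(x)\ne a$ on at most $\epsilon m/4$ of them. For a fixed $g$, the number of such disagreements is binomial with parameters $m$ and $p_g$, where $|p_g-\mathrm{dist}(\varphi,g)|\le\eta$.

In the first case, some $g$ has $p_g\le\epsilon/40$. By Markov's inequality, it has more than $\epsilon m/4$ disagreements with probability at most $1/10$.

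In the second case, every $g$ has $p_g\ge\epsilon/2$. By Chernoff's bound, a binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$. So the test accepts with probability at most $|\mathcal G|\,e^{-\epsilon m/16}\le1/10$. □
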